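# Reconciling Extreme Compression and Optimal Byzantine-Robustness with Qubits or Secret Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning at scale must tolerate Byzantine workers while limiting what each worker uploads. Methods that address both needs, such as RoSDHB and Byz-DASHA-PAGE, guarantee an error floor proportional to the trace of the covariance of the honest gradients. Without compression, the optimal floor is proportional to its largest eigenvalue, which can be $d$ times smaller in dimension $d$. We introduce RoLED, an algorithm for smooth nonconvex losses. Given polynomially many workers, it attains the optimal floor although each worker sends at most one message of $\lceil\log_2(d+1)\rceil$ qubits in the entire run. We prove that every classical protocol, however interactive, needs a budget of $\tilde\Omega(d)$ bits per worker for the same task. This exponential separation is unconditional, and it disappears if faulty workers can only poison their data. Against efficient adversaries, a classical version of RoLED hides its sparsification mask by private information retrieval and needs only $d^\gamma$ bits per worker, for any $\gamma>0$. We show that such a saving implies the existence of one-way functions. We also determine, up to logarithmic factors, the best unconditional classical floor at every budget.

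## 1 Introduction

In distributed learning, a server trains a model from updates computed by many workers on their own data. When the workers are personal devices, each can upload little, and some will be faulty or malicious.

Workers that deviate arbitrarily are called *Byzantine*. On heterogeneous data, a Byzantine fraction $\kappa$ imposes a floor on the squared gradient norm that any algorithm can guarantee. If only the total variance $G^2$ of the honest gradients is bounded, the floor is of order $\kappa G^2$ (Karimireddy et al., 2022; Allouah et al., 2023). High-dimensional robust statistics replaces the total variance by the variance in the worst direction (Diakonikolas et al., 2016; Lai et al., 2016; Steinhardt et al., 2018), and this gain carries over to learning (Data and Diggavi, 2021; Zhu et al., 2023). When the variance is spread over $r$ directions, the floor drops to $\kappa G^2/r$.

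Compression has been combined with robustness in Byz-DASHA-PAGE (Rammal et al., 2024) and in RoSDHB (Gupta et al., 2025), which applies momentum to gradients sparsified by a public random mask. Their guarantees have two limitations. The floor is $\kappa G^2$, and every worker still uploads $\Omega(d)$ numbers over the run. This leaves open whether a worker can send much less than one gradient without any loss of robustness.

There is reason to doubt it. In non-interactive estimation of discrete distributions, privacy and communication constraints make manipulated messages far more harmful than manipulated data (Cheu et al., 2021; Acharya et al., 2021). We prove that the same obstacle holds for every classical learning protocol. Our main result is that it can be removed.

Our algorithm, **Ro**bust **L**ifted **E**nvelope **D**escent (**RoLED**), lifts each gradient to a unit vector $\psi$ and estimates the average of the matrices $\psi\psi^\top$. Suppose that every worker's expected contribution is positive semidefinite with trace at most one. Then the overall average dominates the honest part, and its excess trace is $O(\kappa)$. We show that $O(\log d)$ such *envelopes* determine the honest gradient with optimal error.

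A worker who sees a public mask can violate positivity, because its answers to different masks need not come from one vector. A quantum message cannot, since every quantum state is positive semidefinite. Neither can an efficient worker who must prove that it answered an encrypted mask correctly.

**The paper makes three contributions.** (i) RoLED reaches the optimal floor with $\lceil\log_2(d+1)\rceil$ qubits per worker against unbounded adversaries. For protocols with one message per worker, this is optimal up to an additive $O(\log\log d)$. (ii) It reaches the same floor with $d^\gamma$ classical bits against efficient adversaries, and a cryptographic assumption is necessary for this. (iii) We characterize unconditional classical protocols: up to logarithms, a budget of $b\le r$ bits makes each Byzantine worker count as $\sqrt{r/b}$ workers.

Section 2 fixes the model and reviews earlier work. Section 3 presents RoLED, Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the appendices.

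## 2 Problem Setting & Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote small and large universal constants.

**Distributed learning.** A server interacts with $n$ workers, and worker $i$ holds a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. An unknown set $\mathcal H$ of $n-f$ workers, fixed before the run, is honest. The objective is $\mathcal L_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathcal L_i$. We put $\kappa=f/n$ and assume $0<\kappa<1/2$.

**Assumption 1** (Smoothness). *The gradient of $\mathcal L_{\mathcal H}$ is $L$-Lipschitz, and $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$.*

**Assumption 2** ($(G,B)$-dissimilarity with spread $r\in\{1,\dots,d\}$). *For every $\theta$, the covariance $\Sigma(\theta)$ of $\nabla\mathcal L_i(\theta)$, for $i$ uniform in $\mathcal H$, satisfies*
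$$\operatorname{tr}\Sigma(\theta)\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2,\qquad \|\Sigma(\theta)\|\le\frac{G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2}{r}.$$

For $r=1$ this is the assumption of Gupta et al. (2025). Isotropic heterogeneity has $r=d$. The server knows all these parameters.

**Communication compression.** In a classical protocol, the server repeatedly picks a worker and sends it a request, which prescribes the length of the answer. The answer may depend on the worker's loss, its private coins and all the requests it has received. Requests are free, so they can carry shared randomness and other workers' answers. The protocol has *budget* $b$ if no worker is asked for more than $b$ bits in total. Thus $T$ rounds of $k$-bit messages have budget $kT$.

In a quantum protocol, requests remain classical and each worker answers at most once, with $q$ qubits. No entanglement is shared with the server. A $q$-qubit state is a positive semidefinite matrix of trace one on $\mathbb C^{2^q}$. A measurement is a positive semidefinite matrix-valued measure $\mathsf M$ of total mass $I$, and its outcome on a state $\varpi$ has law $\operatorname{tr}(\varpi\,\mathsf M(\cdot))$.

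**Byzantine-robustness.** Byzantine workers collude, know all the losses, and know a description of every message sent. They may entangle their own messages, but cannot alter those of honest workers. They are computationally unbounded unless we call them *efficient*, meaning polynomial-size circuits without access to the server's secret keys.

**Definition 2.1** ($(f,\epsilon)$-resilience). *A protocol is $(f,\epsilon)$-resilient if, for every instance satisfying Assumptions 1 and 2 and every allowed adversary, its output satisfies $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$ with probability at least $0.9$.*

**Cryptographic tools.** Let $\lambda$ be a security parameter. Only Theorem 2 uses the next assumption.

**Assumption 3** (Private information retrieval, PIR). *There is a polynomial-time two-message scheme by which the server reads one entry of a worker's polynomial-size table. The answer is a deterministic function of the query and the table, and always decodes correctly. Its length per retrieved bit is a fixed polynomial in $\lambda$. Queries for different entries are indistinguishable to polynomial-size circuits.*

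This holds under the quadratic residuosity assumption (Kushilevitz and Ostrovsky, 1997). It implies collision-resistant hashing (Ishai et al., 2005), and hence the following.

**Fact 2.2** (Kilian, 1992; Chiesa et al., 2024). *Every NP relation has an interactive argument with perfect completeness in which the prover sends at most $\lambda^{c_0}$ bits for large $\lambda$, with $c_0$ independent of the relation. For every inverse polynomial $\eta$, there is a polynomial-time rewinding extractor with this property: for every polynomial-size prover, the probability that the verifier accepts and the extractor finds no witness is at most $\eta$ plus a negligible function.*

**Earlier work and borrowed ideas.** Ambainis et al. (2004) used classical and quantum cryptography to prevent cheating in randomized response. Combining PIR with succinct proofs follows Naor and Nissim (2001). Known exponential quantum savings (Raz, 1999), including those in learning (Gilboa et al., 2023), concern honest parties.

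Our aggregator concentrates on suspicious directions, as in Lai et al. (2016), and uses matrix multiplicative weights, as in Dong et al. (2019). Our measurement is an unnormalized form of the pretty good measurement used in tomography (Haah et al., 2017; Pelecanos et al., 2025). Here we analyze it on partly adversarial inputs.

The lower bounds hide a random planted bias, as in Cheu et al. (2021). The square-root amplification of $\kappa$ appears there and in Acharya et al. (2021), for non-interactive protocols on discrete data. Selective aborts go back to Cleve (1986). Deriving one-way functions from a broken unconditional bound follows Naor and Rothblum (2009).

## 3 Our Algorithm: Robust Lifted Envelope Descent (RoLED)

Section 3.1 describes the algorithm and its two channels. Section 3.2 gives its guarantees.

### 3.1 Description of RoLED

Pad gradients with zeros so that $D=d+1$ is a power of two. This at most doubles the dimension, and the server discards the padded coordinates of its gradient estimate. Put $J=\lceil8\ln D\rceil$ and $K=\lceil66L\Delta/\epsilon\rceil$. Local linear algebra is performed in exact arithmetic.

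> **Algorithm 1: RoLED**
>
> **Input:** the problem parameters, the target $\epsilon$ and a batch size $N$. Set $\theta=0$ and $s=\sqrt{2L\Delta}$.
>
> **While** $s>\sqrt\epsilon$, and at most $K$ times:
>
> 1. The **server** sets $S^2=G^2/r+(1+B^2/r)s^2$.
> 2. **For** rounds $j=1,\dots,J$:
>
>    a. The **server** sets $P_j\propto\exp(-\sum_{l<j}Q_l)$ with $\operatorname{tr}P_j=1$. It draws a uniformly random set of $N$ workers not used before, and sends them $\theta,S,P_j$.
>
>    b. Each drawn **honest worker** computes
>    $$y_i=\frac{\sqrt\kappa}{S}P_j^{1/2}\nabla\mathcal L_i(\theta),\qquad\psi_i=\frac{(1,y_i)}{\sqrt{1+\|y_i\|^2}}\in\mathbb R^D,$$
>    and transmits $\psi_i$ through one of the channels below.
>
>    c. The channel gives the **server** a symmetric matrix $Y=\begin{pmatrix}Y_{00}&z^\top\\z&W\end{pmatrix}$. It stops if $Y\not\succeq0$. Otherwise it sets
>    $$m_j=\frac S{\sqrt\kappa}P_j^{-1/2}z,\qquad Q_j=\Big(I+\frac1{10\kappa}P_j^{-1/2}WP_j^{-1/2}\Big)^{-1}.$$
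> 3. The **server** aggregates $g=(\sum_jQ_j)^{-1}\sum_jQ_jm_j$.
> 4. If $\|g\|\le3s/8$, it halves $s$. Otherwise it sets $\theta\leftarrow\theta-\frac s{4L}\frac g{\|g\|}$ and then doubles $s$.
>
> **Return** $\hat\theta=\theta$.

**The quantum channel.** Worker $i$ sends the state $\psi_i\psi_i^\top$. Let $Z$ be a $D\times D$ matrix of independent standard complex Gaussians, and let $\mathsf W$ be the law of $ZZ^*$. The matrix $\Omega=\int X^{\otimes N}\mathsf W(dX)$ is positive definite. The server measures the $N$ messages jointly with
$$\mathsf M(dX)=\Omega^{-1/2}X^{\otimes N}\Omega^{-1/2}\,\mathsf W(dX),$$
replacing any missing message by a fixed state. From the outcome $X$ it forms $Y=\frac{1+\kappa}N\operatorname{Re}X+\frac{3\kappa}DI$.

**The secret-mask channel.** The server runs one session per drawn worker, sequentially and with fresh keys.

1. The worker rounds the entries of $\psi_i$ toward zero to $O(\log(D/\kappa))$ bits.
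2. The server draws a uniformly random ordered pair of coordinates $(k,l)$ and sends a PIR query for it.
3. The worker answers using the table $ww^\top$, where $w$ is its rounded vector. By Fact 2.2, it proves knowledge of a vector $w$ of this precision, with $\|w\|\le1$, that yields the answer.
4. The server sets $t=0$ if the proof fails or is missing. Otherwise $t$ is the decoded entry, clipped to $[-1,1]$. It records $\hat\rho_i=D^2t\,(e_ke_l^\top+e_le_k^\top)/2$.

Finally, $Y=\frac1N\sum_i\hat\rho_i+\frac{3\kappa}DI$. This is random sparsification to two coordinates, with a mask that the worker never learns.

**RoLED complexity.** There are at most $KJ$ rounds, and each worker computes at most one gradient. The server stores a few $D\times D$ matrices, in addition to the current batch of messages and the list of used workers. The downlink carries a matrix and is not compressed.

### 3.2 Analysis of RoLED

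Both theorems below are proved in Appendix A. They assume
$$\kappa\,(1+B^2/r)\le1/C,\qquad\epsilon\ge C\kappa G^2/r.\tag{1}$$

**Theorem 1** (Qubits). *Suppose that Assumptions 1 and 2 and condition (1) hold, and that*
$$n\ge CKd^2\kappa^{-3}\log^2(2dK/\kappa).$$
*For a suitable $N$, RoLED with the quantum channel is $(f,\epsilon)$-resilient against unbounded adversaries. Each worker sends at most one message, of $\lceil\log_2(d+1)\rceil$ qubits.*

**Theorem 2** (Secret masks). *Suppose that Assumptions 1–3 and condition (1) hold, that $n\ge CK^2d^6\kappa^{-3}\log^2(2d)$, and that $n$ is at most polynomial in $\lambda$. For a suitable $N$, RoLED with the secret-mask channel is $(f,\epsilon)$-resilient against every efficient adversary for all large $\lambda$. Its budget is $\lambda^{c_1}$, where $c_1$ depends only on the PIR scheme.*

*Proof sketch.* Either channel yields a matrix $Y$ that dominates the honest contribution to the average of $\psi_i\psi_i^\top$ and has trace $1+O(\kappa)$. This places the honest gradient $\mu$ in the ellipsoid $(\mu-m_j)^\top Q_j(\mu-m_j)=O(\kappa S^2)$. The adversary can stretch the ellipsoid, but the trace bound forces $\operatorname{tr}(P_jQ_j)\ge1/2$. The weights $P_j$ move toward the stretched directions, and after $J$ rounds $\sum_jQ_j\succeq(J/8)I$. Hence $\|g-\mu\|^2=O(\kappa S^2)$, which suffices for descent. ∎

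**On tightness.** Condition (1) matches, up to a constant, the floor that holds with unlimited communication (Lemma B.1). Theorem 3 below shows that the number of qubits is nearly optimal. The small budget does not come from a large total upload either. One gradient estimate costs $\tilde O(d^2/\kappa^2)$ qubits. For fixed $\kappa$, this is what $d$ workers spend on uncompressed gradients, up to logarithms.

**Comparison with RoSDHB.** With the best aggregation rule, RoSDHB guarantees a floor of order $\kappa G^2$ when $\kappa B^2\lesssim1$. For small $\kappa$, RoLED improves both the floor and the tolerated $B^2$ by a factor of order $r$. It replaces $\Theta(dL\Delta/\epsilon)$ uploaded coordinates per worker by one short message or session. In return, it needs a large population, which RoSDHB does not.

## 4 Limits of Compression under Byzantine Attacks

A *dropout adversary* chooses its workers' losses and then runs the protocol faithfully. Its only further power is to stop a worker for good, after computing an answer and before sending it. Every message it sends would pass a proof of correct execution.

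**Theorem 3** (Lower bounds). *Let $f\ge Cr$ and $\epsilon\le cL\Delta$. Put $\ell=\ln(1000nb)$, taking $b=1$ in case (c). Every $(f,\epsilon)$-resilient protocol satisfies, even for quadratic losses with $B=0$,*
$$\epsilon\ge c\,\frac{G^2}r\,(\kappa+\chi+\chi^2),\qquad\chi=\kappa\sqrt{r/\bar b},$$
*where*

- *(a) $\bar b=\ell(b+\ell)$ for classical protocols with budget $b$;*
- *(b) $\bar b=R^2\ell(b+\ell)$ for classical protocols with budget $b$ and at most $R$ answers per worker, even if they need only withstand dropout adversaries;*
- *(c) $\bar b=(q+1)(5\cdot2^q+\ell)$ for quantum protocols with $q\ge1$ qubits per worker.*

*Proof sketch.* We bias the honest gradients toward a random sign vector $u$. By hypercontractivity, a short conversation is almost equally likely with and without this bias. The Byzantine workers cancel the small difference, answer by answer. The transcript is then nearly independent of $u$, so interaction cannot help to find it. Appendix B gives the details. ∎

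Part (a) is tight up to logarithmic factors, as proved in Appendix C.

**Theorem 4** (Matching classical protocol). *Let $B=0$, $\kappa\le c$, $b\ge1$ and $n\ge CK(d+\log K)/\kappa^3$. Put $\bar\chi=\kappa\sqrt{r\ln(1/\kappa)/b}$. If $\epsilon\ge C\frac{G^2}r(\kappa+\bar\chi+\bar\chi^2)$, then a classical protocol with budget $b$ is $(f,\epsilon)$-resilient.*

Substituting $r=d$ in Theorems 1–4, and $\lambda=d^{\gamma/c_1}$ in Theorem 2, gives the separation.

**Corollary 1.** *Fix a small constant $\kappa$. Let $r=d$, $B=0$ and $\epsilon=3C\kappa G^2/d$. Let $L\Delta/\epsilon$ lie between a large constant and a polynomial in $d$, and let $n$ be a sufficiently large polynomial in $d$. The per-worker budget for $(f,\epsilon)$-resilience is as follows.*

| Messages | Adversary | Sufficient | Necessary |
|---|---|---|---|
| Classical | Unbounded | $O(d)$ bits | $\Omega(d/\log d)$ bits |
| Quantum | Unbounded | $\lceil\log_2(d+1)\rceil$ qubits | $\log_2d-O(\log\log d)$ qubits |
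| Classical, under Assumption 3 | Efficient | $d^\gamma$ bits, for any $\gamma>0$ | |

The last row cannot be achieved in polynomial time without cryptography.

**Theorem 5** (One-way functions are necessary). *In the setting of Corollary 1, let $L=1$ and $G^2=d$, and let $\kappa$ and $\Delta$ be fixed rationals. Suppose a polynomial-time classical protocol with budget $d^{1-\gamma}$, for some $\gamma>0$, is $(f,\epsilon)$-resilient on quadratic losses against every efficient adversary for all large $d$. Then one-way functions exist.*

**How compression and robustness interact.** By Theorems 3 and 4, a classical budget $b\le r$ replaces $\kappa$ by $\chi\approx\kappa\sqrt{r/b}$. Additional workers reduce this effect only logarithmically.

The effect requires control over messages. If faulty workers merely hold false data and follow the protocol, the server can announce the mask and omit the proof. Lemma A.5 is then immediate, and RoLED reaches the optimal floor with $O(\log(d/\kappa))$ plain bits per worker. Thus Byzantine faults cost exponentially more classical communication than data poisoning. By part (b), checking that workers compute correctly does not close this gap as long as they can drop out selectively.

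## 5 Concluding Remarks

Optimal Byzantine-robustness is compatible with a tiny upload per worker, provided that a worker cannot tailor its answer to what the server reads. Quantum messages ensure this unconditionally. Encrypted masks with succinct proofs ensure it against efficient adversaries. No unconditional classical protocol can do so.

These are complexity results, and we report no experiments. They require a small Byzantine fraction, a population larger than $d^2$ and a free downlink. Theorem 1 also uses a joint measurement on noiseless messages, and the server in Theorem 4 runs in exponential time. We do not know whether secret masks can work with $\tilde O(d^2)$ workers per gradient, or whether PIR is necessary as well as sufficient.

## References

- Acharya, Sun and Zhang (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.
- Allouah, Guerraoui, Gupta, Pinot and Rizk (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
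- Ambainis, Jakobsson and Lipmaa (2004). Cryptographic randomized response techniques. *PKC*.
- Cheu, Smith and Ullman (2021). Manipulation attacks in local differential privacy. *IEEE S&P*.
- Chiesa, Dall'Agnol, Guan, Spooner and Yogev (2024). Untangling the security of Kilian's protocol: upper and lower bounds. *TCC*.
- Cleve (1986). Limits on the security of coin flips when half the processors are faulty. *STOC*.
- Data and Diggavi (2021). Byzantine-resilient high-dimensional SGD with local iterations on heterogeneous data. *ICML*.
- Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Dong, Hopkins and Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- Gilboa, Michaeli, Soudry and McClean (2023). Exponential quantum communication advantage in distributed inference and learning. arXiv:2310.07136.
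- Gupta, Honsell, Xu, Gupta and Neglia (2025). Reconciling communication compression and Byzantine-robustness in distributed learning. arXiv:2508.17129.
- Haah, Harrow, Ji, Wu and Yu (2017). Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory*.
- Impagliazzo and Luby (1989). One-way functions are essential for complexity based cryptography. *FOCS*.
- Ishai, Kushilevitz and Ostrovsky (2005). Sufficient conditions for collision-resistant hashing. *TCC*.
- Karimireddy, He and Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Kilian (1992). A note on efficient zero-knowledge proofs and arguments. *STOC*.
- Kushilevitz and Ostrovsky (1997). Replication is not needed: single database, computationally-private information retrieval. *FOCS*.
- Lai, Rao and Vempala (2016). Agnostic estimation of mean and covariance. *FOCS*.
- Naor and Nissim (2001). Communication preserving protocols for secure function evaluation. *STOC*.
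- Naor and Rothblum (2009). The complexity of online memory checking. *J. ACM*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pelecanos, Spilecki, Tang and Wright (2025). Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
- Rammal, Gruntkowska, Fedin, Gorbunov and Richtárik (2024). Communication compression for Byzantine robust learning: new efficient algorithms and improved rates. *AISTATS*.
- Raz (1999). Exponential separation of quantum and classical communication complexity. *STOC*.
- Steinhardt, Charikar and Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhu, Wang, Pang, Wang, Jiao, Song and Jordan (2023). Byzantine-robust federated learning with optimal statistical rates. *AISTATS*.

## A Proofs for RoLED

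**Notation.** Fix an iteration in which $\|\nabla\mathcal L_{\mathcal H}(\theta)\|\le s$. Write $x_i=\nabla\mathcal L_i(\theta)$, let $\mathbb E_{\mathcal H}$ denote the average over $\mathcal H$, and put $\mu=\mathbb E_{\mathcal H}x_i$. Assumption 2 gives
$$\mathbb E_{\mathcal H}\,x_ix_i^\top=\Sigma+\mu\mu^\top\preceq S^2I.\tag{2}$$

Fix a round, and let $U$ be the set of workers not used before it. We will choose $N$ with $KJN\le f$, so $|U|\ge n-f$. Define
$$\rho=\frac1n\sum_{i\in\mathcal H\cap U}\psi_i\psi_i^\top.$$
We call $Y$ an *envelope* if $Y\succeq\rho$ and $\operatorname{tr}Y\le1+7\kappa$. Probabilities within a round are conditional on the history before the batch is drawn. By (1), we may assume $\kappa\le1/6$.

We first show that envelopes determine the gradient.

**Lemma A.1.** *If $Y$ is an envelope in round $j$, then $0\prec Q_j\preceq I$, $\operatorname{tr}(P_jQ_j)\ge1/2$, and*
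$$(m_j-\mu)^\top Q_j(m_j-\mu)\le103\,\kappa S^2.$$

*Proof.* Drop the index $j$. We have $\rho=\mathbb E_{\mathcal H}[\omega_i(1,y_i)(1,y_i)^\top]$, where
$$\omega_i=\frac{(1-\kappa)\mathbf 1\{i\in U\}}{1+\|y_i\|^2}\in[0,1].$$
By (2) and $\operatorname{tr}P=1$, we have $\mathbb E_{\mathcal H}\|y_i\|^2\le\kappa$. Since $|\mathcal H\cap U|\ge n-2f$,
$$\mathbb E_{\mathcal H}\,\omega_i=\rho_{00}\ge\frac1n\sum_{i\in\mathcal H\cap U}(1-\|y_i\|^2)\ge1-3\kappa.$$
Hence $E=Y-\rho\succeq0$ has trace at most $10\kappa$, and $\operatorname{tr}W=\operatorname{tr}Y-Y_{00}\le10\kappa$.

Put $M=P^{-1/2}WP^{-1/2}/(10\kappa)\succeq0$. Then $Q=(I+M)^{-1}$ and $\operatorname{tr}(PM)\le1$. Jensen's inequality in an eigenbasis of $M$ gives $\operatorname{tr}(PQ)\ge1/(1+\operatorname{tr}(PM))\ge1/2$.

The off-diagonal column of $E$ is $h=z-\mathbb E_{\mathcal H}[\omega_iy_i]$, and its lower block is at most $W$. Since $E\succeq0$, we get $hh^\top\preceq E_{00}W\preceq10\kappa W$. Multiply on both sides by $SP^{-1/2}/\sqrt\kappa$. For every $v$, this gives
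$$|\langle m-\mathbb E_{\mathcal H}[\omega_ix_i],v\rangle|\le10\sqrt\kappa\,S\sqrt{v^\top Mv}.$$
By Cauchy–Schwarz and (2),
$$|\langle\mathbb E_{\mathcal H}[(1-\omega_i)x_i],v\rangle|\le\sqrt{3\kappa}\,S\|v\|.$$
Adding these bounds and applying Cauchy–Schwarz again yields $\langle m-\mu,v\rangle^2\le103\kappa S^2\,v^\top(I+M)v$. Take $v=Q(m-\mu)$. ∎

**Lemma A.2.** *If all $J$ rounds produce envelopes, then $\|g-\mu\|^2\le824\,\kappa S^2$.*

*Proof.* Let $\Psi_j=\operatorname{tr}\exp(-\sum_{l\le j}Q_l)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, together with $e^{-t}\le1-t/2$ on $[0,1]$, gives
$$\Psi_j\le\Psi_{j-1}\operatorname{tr}(P_je^{-Q_j})\le\tfrac34\Psi_{j-1}.$$
Since $\Psi_0=d$, we obtain $\lambda_{\min}(\sum_jQ_j)\ge J/4-\ln d\ge J/8$.

By definition of $g$, we have $\sum_jQ_j(m_j-g)=0$. Expanding around $g$ therefore gives
$$(g-\mu)^\top\Big(\sum_jQ_j\Big)(g-\mu)\le\sum_j(m_j-\mu)^\top Q_j(m_j-\mu)\le103J\kappa S^2.$$
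Dividing by $J/8$ proves the lemma. ∎

Next we analyze the quantum channel. The following identity holds for arbitrary, possibly entangled, inputs.

**Lemma A.3.** *Let $X$ be the outcome of $\mathsf M$ on a state $\varpi$. For every Hermitian $V\succ-I$,*
$$\mathbb E\,e^{-\operatorname{tr}(VX)}=\det(I+V)^{-D}\,\operatorname{tr}\!\Big[\varpi\,\big((I+V)^{-1}\big)^{\otimes N}\Big].$$

*Proof.* Put $A=(I+V)^{-1/2}$. The density of $Z$ is proportional to $e^{-\operatorname{tr}ZZ^*}$. The substitution $Z=AZ'$ has real Jacobian $\det(I+V)^{-D}$, so
$$\int e^{-\operatorname{tr}(VX)}X^{\otimes N}\,\mathsf W(dX)=\det(I+V)^{-D}A^{\otimes N}\Omega A^{\otimes N}.$$
The law $\mathsf W$ is invariant under unitary conjugation. Thus $\Omega$ commutes with $(A^{\mathrm it})^{\otimes N}=(A^{\otimes N})^{\mathrm it}$ for all real $t$. Differentiating at $t=0$, it commutes with $\log(A^{\otimes N})$, and hence with $A^{\otimes N}$. Multiply the display on both sides by $\Omega^{-1/2}$ and take the trace against $\varpi$. ∎

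**Lemma A.4.** *Let $\zeta\in(0,1)$ and $N\ge CD^2\kappa^{-2}\ln(D/(\kappa\zeta))$. Then the quantum channel produces an envelope with probability at least $1-\zeta$.*

*Proof.* Put $Y_0=\frac{1+\kappa}N\operatorname{Re}X\succeq0$. Lemma A.3 with $V=tI$ shows that $\operatorname{tr}X$ has the Gamma law of shape $N+D^2$, whatever the adversary sends. Since $D^2\le\kappa N/2$, a Chernoff bound gives $\operatorname{tr}X\le(1+\kappa)N$ except with probability $e^{-c\kappa^2N}$. On this event, $\operatorname{tr}Y_0\le1+3\kappa$ and $\operatorname{tr}Y\le1+6\kappa$.

Fix a real unit vector $v$ and take $V=\kappa vv^\top$. Then
$$0\preceq(I+V)^{-1}=I-\frac\kappa{1+\kappa}vv^\top\preceq I.$$
Given the batch, the received state is the tensor product of the honest pure states and an arbitrary state on the Byzantine registers. Put $a_i=1-\frac\kappa{1+\kappa}\langle v,\psi_i\rangle^2$ for honest $i$, and $a_i=1$ otherwise. Lemma A.3 gives
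$$\mathbb E\,e^{-\kappa v^\top Xv}\le\mathbb E\prod_{i\text{ drawn}}a_i\le\Big(\frac1{|U|}\sum_{i\in U}a_i\Big)^N\le\exp\Big(-\frac{\kappa N}{1+\kappa}v^\top\rho v\Big).$$
The middle step is Maclaurin's inequality for a uniformly random $N$-subset. By Markov's inequality,
$$\Pr\big[v^\top(Y_0-\rho)v<-\kappa/D\big]\le e^{-\kappa^2N/(2D)}.$$

Take a union bound over a $\frac\kappa{2D}$-net of the real unit sphere, of size at most $(5D/\kappa)^D$. Together with the trace event, the failure probability is at most $\zeta$. On the trace event $\|Y_0-\rho\|\le3/2$, so passing from the net to the sphere loses at most $3\kappa/(2D)$. Therefore $Y_0+\frac{3\kappa}DI\succeq\rho$. ∎

We turn to secret masks.

**Lemma A.5.** *Fix a polynomial in $\lambda$ that bounds $D$, $1/\kappa$ and the size of a worker's circuit. For all large $\lambda$ and every such circuit, there is a matrix $\tilde\rho\succeq0$ with $\operatorname{tr}\tilde\rho\le1$ such that the session's output satisfies $\|\mathbb E\hat\rho-\tilde\rho\|\le\kappa/D$. For an honest worker one can take $\tilde\rho=\psi_i\psi_i^\top$.*

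*Proof.* The matrix $\mathbb E\hat\rho$ is the symmetric part of the matrix $T$ with entries $T_{kl}=\mathbb E[t\mid(k,l)]$. For an honest worker, $T=ww^\top$, and the claim follows from the rounding precision.

For an arbitrary worker, consider the following polynomial-size procedure. Given a PIR query, run the worker, the verifier and the extractor of Fact 2.2, with $\eta=\kappa/(2D^2)$. Output the extracted vector $w$ if the verifier accepts and $w$ is a valid witness. Otherwise output $w=0$. This procedure does not use the PIR decoding key.

Let $\mathbb E_{kl}$ denote expectation when the query is for entry $(k,l)$. By correctness of PIR, $t=w_kw_l$ unless the verifier accepts and extraction fails. Thus
$$|T_{kl}-\mathbb E_{kl}[w_kw_l]|\le\eta+\operatorname{negl}(\lambda).$$
By privacy of PIR, $|\mathbb E_{kl}[w_kw_l]-\mathbb E_{00}[w_kw_l]|$ is negligible. Both bounds are uniform over circuits and entries, since a sequence of violating choices would form a polynomial-size attack.

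Put $\tilde\rho=\mathbb E_{00}[ww^\top]$. It is positive semidefinite with trace at most one. For large $\lambda$, every entry of $\mathbb E\hat\rho-\tilde\rho$ has absolute value at most $2\eta$, so the norm is at most $2\eta D=\kappa/D$. ∎

**Lemma A.6.** *If $N\ge2D^6/(\kappa^2\zeta)$, then for large $\lambda$ the secret-mask channel produces an envelope with probability at least $1-\zeta$.*

*Proof.* Condition on everything before session $i$, including the batch and the adversary's state. Hardwire that state into the worker's circuit, and let $\tilde\rho_i$ be the matrix given by Lemma A.5.

We have $\|\hat\rho_i\|_F\le D^2$. Hence the average of the martingale differences $\hat\rho_i-\mathbb E[\hat\rho_i\mid\text{past}]$ has mean squared Frobenius norm at most $D^4/N$. Also, $\frac1N\sum_{i\text{ drawn, honest}}\psi_i\psi_i^\top$ has expectation $(n/|U|)\rho\succeq\rho$ and mean squared Frobenius deviation at most $1/N$.

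By Markov's inequality, both deviations are at most $\kappa/D$ with probability at least $1-\zeta$. In that case
$$\Big\|\frac1N\sum_i(\hat\rho_i-\tilde\rho_i)\Big\|\le\frac{2\kappa}D,\qquad\frac1N\sum_i\tilde\rho_i\succeq\rho-\frac\kappa DI,$$
where the second bound uses $\tilde\rho_i\succeq0$ for Byzantine $i$. It follows that $Y\succeq\rho$ and $\operatorname{tr}Y\le1+5\kappa$. ∎

The last lemma handles the outer loop.

**Lemma A.7.** *Suppose that $\|g-\nabla\mathcal L_{\mathcal H}(\theta)\|\le s/8$ in every iteration that starts with $\|\nabla\mathcal L_{\mathcal H}(\theta)\|\le s$. Then Algorithm 1 returns a point with $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\epsilon$.*

*Proof.* The invariant $\|\nabla\mathcal L_{\mathcal H}(\theta)\|\le s$ holds initially by Assumption 1. A halving preserves it, because the gradient norm is then at most $3s/8+s/8$. A step preserves it, because the gradient changes by at most $s/4$.

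In a step, $\langle\nabla\mathcal L_{\mathcal H}(\theta),g/\|g\|\rangle\ge s/4$. The loss therefore decreases by at least
$$\frac{s^2}{16L}-\frac{s^2}{32L}\ge\frac\epsilon{32L},$$
so there are at most $32L\Delta/\epsilon$ steps. If the loop runs at all, halvings outnumber steps by at most $1+\log_2\sqrt{2L\Delta/\epsilon}\le2L\Delta/\epsilon$. Thus $s\le\sqrt\epsilon$ within $K$ iterations. ∎

**Proof of Theorems 1 and 2.** Take $\zeta=1/(10KJ)$, and let $N$ be the least integer allowed by Lemma A.4 or Lemma A.6, respectively. The assumed lower bound on $n$ gives $KJN\le\kappa n=f$. With probability at least $0.9$, every round produces an envelope. On this event, Lemma A.2, condition (1) and $s^2>\epsilon$ give
$$\|g-\mu\|^2\le824\kappa\big(G^2/r+(1+B^2/r)s^2\big)\le1648\,s^2/C\le s^2/64.$$
Lemma A.7 now proves resilience.

No worker is used twice. In Theorem 1, a worker sends $\log_2D$ qubits. In Theorem 2, it sends a PIR answer for $O(\log\lambda)$ table bits and one succinct argument. ∎

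## B Proofs of the Lower Bounds

**Notation.** All losses have the form $\mathcal L_i(\theta)=\frac L2\|\theta\|^2-\langle x_i,\theta\rangle$, with $x_i$ supported on the first $r$ coordinates. If $\bar x$ is the honest mean, then $\nabla\mathcal L_{\mathcal H}(\theta)=L\theta-\bar x$, and the initial gap is $\|\bar x\|^2/(2L)$. Assumption 2 holds with $B=0$ as soon as $\|\Sigma\|\le G^2/r$.

Throughout, $u$ is uniform on $\{\pm1\}^r$, and $\mathcal P_u$ is the product distribution on $\{\pm1\}^r$ with mean $\tau u$.

We begin with the standard two-instance argument (Karimireddy et al., 2022).

**Lemma B.1.** *If $\epsilon\le cL\Delta$, every $(f,\epsilon)$-resilient protocol has $\epsilon>\kappa G^2/(9r)$, whatever its messages and even if all workers follow it.*

*Proof.* Suppose $\epsilon\le\kappa G^2/(9r)$. Give $f$ workers the vector $3\sqrt\epsilon\,\frac{n-f}fe_1$ and the others zero. Either those $f$ workers are Byzantine, or $f$ of the others are. The variance is at most $9\epsilon/\kappa$ in both cases, so both instances are admissible. The executions are identical, but the honest means are $3\sqrt\epsilon$ apart. No output succeeds on both. ∎

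**Lemma B.2.** *Let $h:\{\pm1\}^r\to[0,1]$ have mean $\bar h\ge e^{-\beta}$, with $\beta\ge1$. Let $k\ge2$, $\eta\in(0,1]$ and $\tau\le\eta/(e^2\sqrt{k\beta})$. Then $\Lambda(u)=\mathbb E_{\mathcal P_u}[h]/\bar h$ satisfies*
$$\mathbb E_u\big[(1+\Lambda)\mathbf 1\{|\Lambda-1|>\eta\}\big]\le3e^{-k}.$$

*Proof.* We have $\mathbb E_{\mathcal P_u}h=T_\tau h(u)$, where the noise operator $T_\tau$ multiplies Fourier level $j$ by $\tau^j$. Hypercontractivity (O'Donnell, 2014, Chapters 9–10) states that $\|T_{1/\sqrt{k-1}}\varphi\|_k\le\|\varphi\|_2$, and that $\|T_\delta\varphi\|_2\le\|\varphi\|_{1+\delta^2}$ for $\delta\in[0,1]$.

Take $\delta=\beta^{-1/2}\ge\tau\sqrt k$. Since $h-\bar h$ has no level zero,
$$\|T_\tau(h-\bar h)\|_k\le\|T_{\tau\sqrt{k-1}}(h-\bar h)\|_2\le\frac{\tau\sqrt k}\delta\|T_\delta h\|_2\le\tau\sqrt{k\beta}\;\bar h^{1-\delta^2}\le\frac\eta e\,\bar h.$$
On the event $|\Lambda-1|>\eta$, we have $1+\Lambda\le3(|\Lambda-1|/\eta)^k$. Taking expectations proves the claim. ∎

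**Lemma B.3.** *Designate some workers as active. Independently, each is an attacker with probability $\nu\le1/2$, and otherwise follows the protocol on an input determined by $z\sim\mathcal P_u$. All remaining workers follow the protocol on fixed inputs. Suppose $\tau\le\nu/(4e^2\sqrt{\bar b})$. In each case of Theorem 3, there are an allowed attack and a reference execution independent of $u$ whose output laws are at total variation distance at most $0.01$, on average over $u$.*

*Proof.* **Classical protocols.** Fix the server's coins; the attacks below do not use them. A worker's *view* $v$ is its sequence of requests and answers. Let $h_v(z)$ be the probability that a faithful worker with input $z$ gives these answers to these requests. Put
$$p_0(v)=\mathbb E_{z\text{ uniform}}h_v(z),\qquad p_u(v)=\mathbb E_{z\sim\mathcal P_u}h_v(z),\qquad\Lambda(v)=p_u(v)/p_0(v).$$
If $p_0(v)=0$ then $p_u(v)=0$, and the view never occurs. For every request $\mathsf r$, both weights satisfy $\sum_{\mathsf a}p(v\mathsf{ra})=p(v)$, where $\mathsf a$ ranges over answers. When workers act independently, the probability of a partial transcript is the product of the weights of their views.

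Let $\eta=\nu/4$ in case (a) and $\eta=\nu/(4R)$ in case (b). Call a view *bad* if $|\Lambda(v)-1|>\eta$, and *good* otherwise.

In the reference execution, active workers follow the protocol on uniform inputs. In case (b) they also stop at random, so that the $t$-th answer is sent with overall probability $s_t=1-\nu t/(2R)\ge1/2$.

Let $v_{i,t}$ be the view of active worker $i$ after its $t$-th answer, if there is one. Once all other workers' inputs and coins are fixed, $v_{i,t}$ has at most $2^b$ possible values. In the reference execution, each value $v$ has probability at most $p_0(v)$. Hence $p_0(v_{i,t})<e^{-(b+\ell)}$ has probability at most $e^{-\ell}$. For such views we use $\mathbb E_u(1+\Lambda)=2$. For the others we use Lemma B.2 with $k=\ell$ and $\beta=b+\ell$. This gives
$$\Xi:=\sum_{i,t}\mathbb E_u\mathbb E_{\rm ref}\big[(1+\Lambda(v_{i,t}))\mathbf 1\{v_{i,t}\text{ bad}\}\big]\le5nb\,e^{-\ell}=\frac1{200}.\tag{3}$$

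**Case (a).** Put $\phi=p_0-(1-\nu)p_u$, which equals $\nu$ at the empty view. At view $v$ and request $\mathsf r$, the attacker answers $\mathsf a$ with probability proportional to $\phi(v\mathsf{ra})_+$. It reaches only views with $\phi(v)>0$, and the normalizing sum is at least $\phi(v)$. By induction, its weight on $v$ is at most $\phi(v)_+/\nu$.

The overall weight of an active worker is therefore at most
$$(1-\nu)p_u+\phi_+=\max\{p_0,(1-\nu)p_u\}.$$
This equals $p_0$ on good views, and is always at most $(1+\Lambda)p_0$. So a transcript containing only good views is no more likely than in the reference execution. Summing over the first bad view, the probability of ever reaching one is at most $\Xi$ on average over $u$. The average distance is thus at most $\Xi$.

**Case (b).** The attacker draws a uniform input and computes its answers faithfully. For a view $v_t$ with $t$ answers, put
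$$\sigma_t=\frac{s_t-(1-\nu)\Lambda(v_t)}\nu,\qquad\sigma_0=1.$$
Along good views, $\sigma_t>0$ and $\nu(\sigma_{t-1}-\sigma_t)\ge\frac\nu{2R}-2\eta=0$. The attacker sends its $t$-th answer with probability $\sigma_t/\sigma_{t-1}$ and otherwise stops. If the answer would make the view bad, it sends the answer and never stops afterwards.

Along good views, an active worker has overall weight $(1-\nu)p_u+\nu\sigma_tp_0=s_tp_0$, exactly as in the reference execution. On a first bad view, both weights lie in $[0,p_0+p_u]$. The remaining mass is the probability of stopping. So at a good history, the laws of the next response are at distance at most
$$\frac1{s_{t-1}p_0(v)}\sum_{\mathsf a:\ v\mathsf{ra}\text{ bad}}(p_0+p_u)(v\mathsf{ra}).$$
Since $s_t\ge1/2$, this is at most twice the conditional reference expectation of $(1+\Lambda)\mathbf 1\{\text{bad}\}$ at that step. Coupling the executions step by step gives average distance at most $2\Xi$.

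**Case (c).** Fix a request, and let $\varpi(z)$ be the state sent on input $z$. Let $\varpi_0$ and $\varpi_u$ be its averages under the uniform law and under $\mathcal P_u$. In the reference execution, an active worker sends
$$\varpi_{\rm ref}=(1-\nu/2)\varpi_0+(\nu/2)2^{-q}I.$$
Put $A=\varpi_0+2^{-q}I$, and call the request good if $\|A^{-1/2}(\varpi_u-\varpi_0)A^{-1/2}\|\le\nu/2$. For a good request, $(1-\nu)\varpi_u\preceq\varpi_{\rm ref}$. The attacker can then send the state $(\varpi_{\rm ref}-(1-\nu)\varpi_u)/\nu$, so the worker's overall message is exactly $\varpi_{\rm ref}$. Workers are independent and answer once. The two executions therefore agree until the first request that is not good.

Take a $1/4$-net of the unit sphere of $\mathbb C^{2^q}$, of size at most $9^{2\cdot2^q}\le e^{5\cdot2^q}$. The norm above is at most twice the largest absolute value of the corresponding quadratic form on the net. For a net point $\xi'$, let $\xi$ be the unit vector parallel to $A^{-1/2}\xi'$, and put
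$$h(z)=\tfrac12\big(\xi^*\varpi(z)\xi+2^{-q}\big).$$
The quadratic form at $\xi'$ equals $\mathbb E_{\mathcal P_u}[h]/\bar h-1$. Apply Lemma B.2 with $\beta=q+1$, $k=5\cdot2^q+\ell$ and $\eta=\nu/4$. Reference requests are independent of $u$, so all of them are good except with probability $3ne^{-\ell}\le0.01$. ∎

**Proof of Theorem 3.** By Lemma B.1, we may assume $\chi\ge\kappa$. Then $r\ge\bar b\ge30$. Suppose, for a contradiction, that $\epsilon<c\frac{G^2}r(\chi+\chi^2)$.

Make $n_0=\min\{n,\lceil2\chi n\rceil\}$ workers active. Then $n_0\ge2f$, and $p=n_0/n\le\min\{1,3\chi\}$. With $c_2=1/(8e^2)$, put
$$\nu=\frac\kappa{2p},\qquad\tau=\frac\nu{4e^2\sqrt{\bar b}}=\frac{c_2\chi}{p\sqrt r},\qquad a=\frac{8\sqrt\epsilon}{c_2\chi}.$$
An active worker with input $z_i$ has $x_i=az_i$. Inactive workers have $x_i=0$. Run the attack of Lemma B.3.

The number of attackers has mean $f/2$. It is at most $f$ with probability at least $0.99$, since $f\ge C$. Complete the attackers to a set of exactly $f$ Byzantine workers, independently of the inputs. The added workers keep following the protocol. There remain $n_1\in[n_0/2,n_0]$ active honest workers.

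*The mean.* Put $\mu=a\tau u\,n_1/(n-f)$. Since $n_1/(n-f)\in[p/2,2p]$, we have $4\sqrt\epsilon\le\|\mu\|\le16\sqrt\epsilon$. The average of the active honest $z_i$ has mean squared distance at most $r/n_1$ from $\tau u$. Moreover, $n_1\tau^2\ge c_2^2f/(9r)$ exceeds any required constant, because $f\ge Cr$. Hence $\|\bar x-\mu\|\le\|\mu\|/4$ with probability at least $0.99$. The initial gap is then at most $200\epsilon/L\le\Delta$.

*The covariance.* An $n_1\times r$ matrix with independent centered entries bounded by $2$ has norm $O(\sqrt{n_1}+\sqrt r)$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the rows $z_i-\tau u$.

- If $n_0=n$, bound $\Sigma$ by the second moment about $a\tau u$.
- If $n_0<n$, then $p\ge2\chi$ and $\|\tau u\|\le1$. Bound $\Sigma$ by the second moment about zero.

Either way, $\|\Sigma\|=O(pa^2)=O(p\epsilon/\chi^2)$. Since $\chi^2/p\ge(\chi+\chi^2)/4$, this is at most $G^2/r$ when $c$ is small.

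With probability at least $0.97$, all three events hold and the instance is admissible. A successful output then satisfies $\|L\hat\theta-\mu\|\le\|\mu\|/2$, and therefore
$$\langle\hat\theta/\|\hat\theta\|,u\rangle\ge\sqrt{3r}/2.\tag{4}$$
Resilience makes (4) hold with probability at least $0.87$. In the reference execution, $\hat\theta$ is independent of $u$, and Hoeffding's inequality bounds the probability of (4) by $e^{-3r/8}<0.01$. This contradicts Lemma B.3. ∎

For Theorem 5 we use the following result of Impagliazzo and Luby (1989). Suppose one-way functions do not exist, $F$ is computable in polynomial time on a uniform string $\omega$, and $\zeta$ is an inverse polynomial. Then some polynomial-time algorithm, given $F(\omega)$, outputs $\omega'$ such that $(\omega',F(\omega))$ and $(\omega,F(\omega))$ are at total variation distance at most $\zeta$, for infinitely many sizes.

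**Proof of Theorem 5.** Suppose one-way functions do not exist. For large $d$, the construction above applies with $n_0=n$. Take $\tau$ and $a$ to be dyadic rationals, which changes only constants. Split answers into single bits. It suffices to approximate the attack of case (a) efficiently for infinitely many $d$.

Define $F$ as follows. Sample $u$, a worker $i$, an index $t\le b$ and a hidden fair bit $\xi$. Run the reference execution, except that worker $i$ draws its input from $\mathcal P_u$ when $\xi=1$. Output $(u,i,v,\mathsf r)$, where $\mathsf r$ is the $t$-th request to worker $i$ and $v$ is its preceding view. Output a special symbol if there is no such request.

Let $\pi(\xi,\mathsf a)$ be the conditional law of the hidden bit and the next answer, given this output. The other parties contribute the same factor to all four possibilities. Hence
$$\pi(0,\mathsf a)=\frac{p_0(v\mathsf{ra})}{p_0(v)+p_u(v)},\qquad\pi(1,\mathsf a)=\frac{p_u(v\mathsf{ra})}{p_0(v)+p_u(v)}.$$
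The attacker of case (a) answers with probabilities proportional to $(\pi(0,\mathsf a)-(1-\nu)\pi(1,\mathsf a))_+$. On good views, their sum is at least
$$\frac{1-(1-\nu)\Lambda(v)}{1+\Lambda(v)}\ge\frac\nu3.$$

The efficient attacker estimates $\pi$ from $\lceil\zeta^{-2}\rceil$ independent calls to the inverter and uses the same formula. Under the output law of $F$, the expected estimation error is $O(\zeta)$. Each choice of $(i,t)$ with $\xi=0$ has probability $\Omega(1/(nb))$. So the expected errors, summed over all requests of the reference execution, total $O(nb\zeta)$.

On histories containing only good views, the exact attack is dominated by the reference execution. We can therefore couple the exact and efficient attacks so that they differ with probability at most $\Xi+O(nb\zeta/\nu)$. By (3), this is at most $0.01$ for a suitable inverse polynomial $\zeta$. Thus (4) has probability at most $0.03$ under an efficient attack, for infinitely many $d$. This contradicts resilience. ∎

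## C Proof of Theorem 4

We keep the outer loop of Algorithm 1 and replace the computation of $g$. Put
$$S^2=\frac{G^2}r+s^2,\qquad\Gamma^2=G^2+s^2,\qquad\beta=\kappa\sqrt{\frac{\ln(1/\kappa)}b},\qquad\varrho^2=\frac{S\Gamma}\beta.$$
When $\|\mu\|\le s$, inequality (2) holds and $\mathbb E_{\mathcal H}\|x_i\|^2\le\Gamma^2$.

**Messages.** The server draws $N=\lceil C(d+\log K)/\kappa^2\rceil$ unused workers. As before, the bound on $n$ ensures that at most $f$ workers are ever used.

An honest worker puts $\tilde x=x\mathbf 1\{\|x\|\le\varrho\}$. By Markov and Cauchy–Schwarz, this moves the honest mean by at most $S\Gamma/\varrho=\beta\varrho$. The server sends it fresh standard Gaussian vectors $w_1,\dots,w_b$. The worker returns independent signs $\xi_j$ with means $(\|\tilde x\|/\varrho)\operatorname{sign}\langle w_j,\tilde x\rangle$. The server forms
$$y=\sqrt{\pi/2}\;\frac\varrho b\sum_j\xi_jw_j.$$
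Then $\mathbb Ey=\tilde x$. For a unit vector $v$, we have $|\xi_j\langle w_j,v\rangle|=|\langle w_j,v\rangle|$. Thus $\langle y-\tilde x,v\rangle$ is sub-Gaussian with parameter $O(\varrho/\sqrt b)$.

**Aggregation.** Let $A=S/\sqrt\kappa+C_1\beta\varrho/\kappa$ for a large constant $C_1$. For each $v$ in a $1/2$-net of the unit sphere, of size at most $5^d$, let $\hat\mu_v$ be the batch average of $\langle y,v\rangle$ clipped to $[-A,A]$. The server chooses $g$ to minimize $\max_v|\langle g,v\rangle-\hat\mu_v|$.

Averaged over the honest workers, the bias caused by clipping is at most
$$\mathbb E\big(|\langle\tilde x,v\rangle|-S/\sqrt\kappa\big)_++\mathbb E\big(|\langle y-\tilde x,v\rangle|-C_1\beta\varrho/\kappa\big)_+\le\sqrt\kappa\,S+\beta\varrho\le\kappa A.$$
Sampling from $U$ instead of $\mathcal H$ changes the expected honest contribution by $O(\kappa A)$.

Apply Hoeffding's inequality to the sampling without replacement, and then to the workers' independent signs and Gaussian vectors. With probability at least $1-1/(10K)$, at most $3\kappa N$ drawn workers are Byzantine, and the honest contribution is within $\kappa A$ of its expectation for every $v$ in the net. Then $|\hat\mu_v-\langle\mu,v\rangle|=O(\kappa A)$ on the net, so
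$$\|g-\mu\|^2=O(\kappa^2A^2)=O(\kappa S^2+\beta S\Gamma).$$

Finally, $\beta=\bar\chi/\sqrt r$, which gives
$$\kappa S^2+\beta S\Gamma\le\frac{G^2}r(\kappa+\bar\chi)+2s\,\frac{G\bar\chi}{\sqrt r}+(\kappa+\beta)s^2.$$
Since $s^2>\epsilon\ge C\frac{G^2}r(\kappa+\bar\chi+\bar\chi^2)$ and $\kappa\le c$, suitable constants make $\|g-\mu\|\le s/8$. A union bound over the $K$ iterations and Lemma A.7 complete the proof. ∎
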